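# THE BEST CHOICE OF TERMS IN AN ORTHOGONAL SERIES ESTIMATE OF A DENSITY ON THE POSITIVE HALF LINE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hall showed that the even Hermite series estimator of a sufficiently regular density on $(0,\infty)$ has mean integrated square error $O(n^{-4/5})$ over each interval $(a,b)$, $0<a<b<\infty$. We determine how far this can be improved by choosing the terms of the series differently. For a smooth, rapidly decreasing density with $f'(0)\ne0$ and positive mass on $(a,b)$, the best rate is $n^{-(6b-2a)/(7b-3a)+o(1)}$. It is attained by nonrandom sets of terms. No choice which retains a fixed initial block of terms does better, even if it depends on the data and on the true density. Under Hall's conditions a single rearrangement of the series gives $O(n^{-6/7})$ on all such intervals, and this exponent cannot be increased. We also find the exact exponents for odd Hermite series and for Laguerre series with $\alpha\ne0$, under corresponding conditions at the origin.

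*AMS subject classification:* Primary 62G07; secondary 42C10, 42A05.

*Key words:* Density estimate, exponential sums, Hermite series, Laguerre series, lower bound, selection of terms.

## 1. Introduction and summary

Hall [12] compared the even Hermite, odd Hermite and Laguerre series as estimators of a density $f$ on $(0,\infty)$. When $f'(0)\ne0$, the origin holds the mean integrated square error of the even series to the order $n^{-3/4}$. He therefore examined the *partial* mean integrated square error
$$\int_a^b \mathrm E[\hat f(x)-f(x)]^2dx,\qquad 0<a<b<\infty,$$
and obtained the rate $O(n^{-4/5})$. Further smoothness of $f$ does not help, because the leading term of the bias on $(a,b)$ still comes from the origin.

This estimator uses the first $m$ terms of the series. One may instead use any finite set of terms, and choose it from the data, as in the inclusion rules which go back to Kronmal and Tarter [13]. On the whole half line the error is a sum of contributions from individual terms, and the best set is easily described. On $(a,b)$ the omitted terms can cancel one another. We shall find exactly how much the exponent of convergence can gain from this cancellation.

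The answer depends on the ratio $b/a$. The table gives the exponent $\gamma$ in the rate $n^{-\gamma+o(1)}$, for smooth, rapidly decreasing densities with positive mass on $(a,b)$.

| Series and behaviour at the origin | Ordinary truncation | Best choice of terms | Limit as $b/a\to\infty$ |
|---|---|---|---|
| Odd Hermite, $f(0)\ne0$ | $2/3$ | $\dfrac{4b}{5b-a}$ | $4/5$ |
| Even Hermite, $f'(0)\ne0$ | $4/5$ | $\dfrac{6b-2a}{7b-3a}$ | $6/7$ |
| Odd Hermite, $f(0)=0\ne f''(0)$ | $6/7$ | $\dfrac{8b-4a}{9b-5a}$ | $8/9$ |
| Laguerre, $\alpha\ne0$, $f(0)\ne0$ | $3/4$ | $\dfrac{5\sqrt b-\sqrt a}{6\sqrt b-2\sqrt a}$ | $5/6$ |

The lower bounds hold at each such density, simultaneously for all finite sets containing a fixed initial block of terms. In particular they apply to every selection rule which is consistent in $L^2(0,\infty)$. The upper bounds are attained by modifying only the last $O(m^{1/2}\log m)$ terms of a truncated series. Our results are asymptotic, and we do not determine the factor $n^{o(1)}$.

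Later work on these estimators includes that of Greblicki and Pawlak [11], Liebscher [14], Comte and Genon-Catalot [5], Belomestny, Comte and Genon-Catalot [1], and Brenner Miguel and Johannes [4]. It treats initial segments of the series, or averages of them. We know of no earlier result on the best set of terms for the partial error.

It is known that smoothly varying *weights* localize a Hermite expansion (Petrushev and Xu [16], Mhaskar [15]), and for the densities in the table they give the rate $O(n^{-1+\varepsilon})$. On the whole half line, the best weights equal to zero or one come within a factor of two of the optimal weights of Watson [18]. Our results show that on $(a,b)$ they lose a power of $n$.

The exponents come from an extremal problem which may have independent interest. A sum of $p$ exponentials $e^{i\lambda x}$, with real frequencies and unit coefficients, cannot be smaller than $p^{-2a/(b-a)}$ throughout $[a,b]$, and the exponent is sharp (Lemmas 1 and 3). For related problems see Borwein and Erdélyi [3] and Erdélyi, Khodjasteh and Viola [8].

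Lemma 1 is a close relative of an inequality of Eremenko and Fryntov [9] for the zeros of polynomials with positive coefficients. In Lemma 3 we pass from a potential to a polynomial with positive coefficients by a theorem of De Angelis [7], following Bergweiler and Eremenko [2]. We then round the coefficients successively, in the manner of Fekete and Szegő [10]. The idea of imitating smooth weights by zeros and ones belongs to one-bit quantization; see Daubechies and DeVore [6].

Section 2 treats the Hermite series, and Section 3 the Laguerre series.

## 2. Selection from a Hermite polynomial expansion

Let $h_m$, $m\ge0$, be the orthonormal Hermite functions on the real line. The even and odd systems,
$$\varphi_j=(-1)^j2^{1/2}h_{2j}\qquad\text{and}\qquad\varphi_j=(-1)^j2^{1/2}h_{2j+1},\qquad j\ge0,$$
are each orthonormal bases of $L^2(0,\infty)$. Let $X_1,\dots,X_n$ be independent with bounded density $f$ on $(0,\infty)$. For either system, and a finite set $S$ of indices, put
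$$a_j=\int_0^\infty f\varphi_j,\qquad \hat a_j=n^{-1}\sum_{i=1}^n\varphi_j(X_i),\qquad \hat f_S=\sum_{j\in S}\hat a_j\varphi_j .$$
Fix $0<a<b<\infty$, write $\|\cdot\|$ for the norm of $L^2(a,b)$, and let $I_n(S)=\|\hat f_S-f\|^2$.

Call $f$ *smooth* if it is infinitely differentiable on $[0,\infty)$, and it and all its derivatives decrease faster than every power of $x$. For the even system let $r$ be the least odd integer with $f^{(r)}(0)\neq0$. For the odd system let $r\ge0$ be the least even integer with this property. When $r$ exists, define
$$\nu=r+2,\qquad \kappa=\frac{2a}{b-a},\qquad s=\nu+\kappa,\qquad \gamma=\frac{2s}{2s+1}.$$

**THEOREM 1.** *Suppose that $f$ is smooth, that $r$ exists, and that $\int_a^bf>0$. There is an integer $m_0$, depending on $f$, $a$ and $b$, such that for every $\varepsilon>0$,*
$$\mathrm P\{I_n(S)\ge n^{-\gamma-\varepsilon}\ \text{ for all finite } S\supset\{0,\dots,m_0\}\}\to1 .$$

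The set $S$ may depend in any way on the sample and on $f$. Suppose that a rule $\hat S$ makes $\int_0^\infty(\hat f_{\hat S}-f)^2\to0$ in probability. Then it contains each fixed $j$ with $a_j\ne0$, with probability tending to one. Inserting the remaining $j\le m_0$ changes the estimate by only $O_p(n^{-1/2})$. Thus the lower bound applies to every such rule.

**THEOREM 2.** *Suppose that $f$ is smooth and that $r$ exists. For every $\varepsilon>0$ there are nonrandom sets $S_n$, depending only on $n,a,b,r$ and $\varepsilon$, such that*
$$\mathrm E\,I_n(S_n)=O(n^{-\gamma+\varepsilon}).$$
*For some $m=m(n)\to\infty$ and a constant $C$, the set $S_n$ contains every $j<m$ and no $j>m+Cm^{1/2}\log m$.*

For example, with $f(x)=e^{-x}$ and the even system, the best exponent is $10/11$ on $(1,2)$ and $8/9$ on $(1,3)$.

The sets in Theorem 2 are adapted to the interval. Our next result gives one estimator for all intervals, under the conditions for which Hall [12, Theorem 2] obtained $O(n^{-4/5})$. Write $D=d/dx$.

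**THEOREM 3.** *There are a rearrangement of the even system and integers $m(n)\asymp n^{2/7}$ with the following property. Let $S_n$ index the first $m(n)$ terms of the rearranged series. If $f$ is bounded and has three bounded derivatives on $(0,\infty)$, if $\mathrm E X_1^5<\infty$, and if*
$$\int_0^\infty x^{5/2}|(D-x)^3f(x)|\,dx<\infty,$$
*then $\mathrm E\,I_n(S_n)=O(n^{-6/7})$ for all $0<a<b<\infty$.*

The exponent $6/7$ cannot be increased for any smooth density with $f'(0)\ne0$, as we see by letting $b/a\to\infty$ in Theorem 1.

The proofs of Theorems 1 and 2 rest on three properties of the expansion. Put $\xi_j=2j^{1/2}$, let $K$ be an arbitrarily large fixed integer, and let $c$ and $C$ denote positive constants. First, uniformly on compact subsets of $(0,\infty)$,
$$\varphi_j(x)=\mathrm{Re}\Big\{e^{i\xi_jx}\sum_{k=0}^{K-1}p_k(x)\xi_j^{-k-1/2}\Big\}+O(\xi_j^{-K}),\tag{2.1}$$
where the $p_k$ are infinitely differentiable and $p_0$ is a nonzero complex constant. This is Perron's expansion of the Laguerre polynomials with $\alpha=\mp1/2$ (Szegő [17], Theorem 8.22.2 and (5.6.1)). Secondly, if $\mathrm EX_1^5<\infty$ then by Lemma 1 of [12],
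$$n\,\mathrm{var}(\hat a_j)\le C(j+1)^{-1/2}.\tag{2.2}$$
Thirdly, if $f$ is smooth and $r$ exists then
$$a_j=\xi_j^{1/2-\nu}\Big\{\sum_{k=0}^{K-1}\beta_k\xi_j^{-k}+O(\xi_j^{-K})\Big\},\qquad\beta_0\ne0.\tag{2.3}$$

To verify (2.3), let $H=-D^2+x^2$. Then $H\varphi_j=\mu_j\varphi_j$, with $\mu_j=4j+1$ for the even system and $4j+3$ for the odd. Repeated integration by parts gives
$$a_j=\sum_{k=0}^{K-1}\mu_j^{-k-1}\{(H^kf)(0)\varphi_j'(0)-(H^kf)'(0)\varphi_j(0)\}+O(\mu_j^{-K}).$$
Let $\omega_j=[2\Gamma(j+\frac12)/(\pi j!)]^{1/2}$. The pair $(\varphi_j(0),\varphi_j'(0))$ equals $(\omega_j,0)$ for the even system and $(0,(4j+2)^{1/2}\omega_j)$ for the odd. Since $H$ preserves the parity of powers of $x$, the first nonzero term has $k=\lfloor r/2\rfloor$. Stirling's series now gives (2.3).

**PROOF OF THEOREM 1.** By (2.3) the coefficients $a_j$ ultimately have one sign. The following inequality limits the cancellation in a sum with this property.

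**LEMMA 1.** *Let $F(x)=\sum c_je^{i\lambda_jx}$ be a finite sum with $c_j\ge0$ and $\lambda_j\ge0$, whose constant term is at least $1$. Then*
$$\max_{a\le x\le b}|F(x)|\ge F(0)^{-2a/(b-a)}.$$

PROOF. For $\delta>0$ the function $u=\frac12\log(|F|^2+\delta)$ is infinitely differentiable and subharmonic in the plane. Since $c_j\ge0$, we have $u(x+iy)\le u(iy)$. Put $L=a+b$ and
$$A(y)=\int_{-L}^L(L-|x|)\,u(x+iy)\,dx .$$
From $u_{yy}\ge-u_{xx}$ we obtain
$$A''(y)\ge2u(iy)-u(L+iy)-u(-L+iy)\ge0 .$$
Thus $A$ is convex. It has a finite nonnegative limit as $y\to\infty$, and so $A(0)\ge0$.

Let $\rho$ be the maximum in the lemma. On the real line $|F|$ is even and does not exceed $F(0)$. The weight $L-|x|$ gives mass $L(b-a)$ to the set $a\le|x|\le b$, and mass $2aL$ to the rest of $[-L,L]$. Therefore
$$(b-a)\log(\rho^2+\delta)+2a\log(F(0)^2+\delta)\ge0,$$
and we let $\delta\to0$. ∎

Next we show that the first omitted term leaves an error which later terms cannot remove.

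**LEMMA 2.** *Assume (2.1) and (2.3). There is an integer $m_0$, and for each $\varepsilon>0$ a constant $c_\varepsilon>0$, with the following property. Let $J\ge m_0$, and let the real, square summable sequence $(d_j)$ satisfy*
$$d_j=0\ \ (j<J),\qquad d_J=a_J,\qquad d_j\in\{0,a_j\}\ \ (J<j\le4J),\qquad |d_j|\le j+1\ \ (j>4J).$$
*Then $\|\sum d_j\varphi_j\|\ge c_\varepsilon\xi_J^{-s-\varepsilon}$.*

PROOF. Write $T=\xi_J$, $g=\sum d_j\varphi_j$ and $\tilde\psi(u)=\int\psi(x)e^{iux}dx$, and define
$$\Lambda(\psi)=\sum_{j=J}^{4J}d_j\xi_j^{-1/2}\,\tilde\psi(\xi_j-T).$$
Let $\psi$ range over a bounded family of test functions. By this we mean that the supports lie in a fixed compact subset of $(a,b)$ and that each derivative is uniformly bounded. We claim that
$$|\Lambda(\psi)|\le C\|g\|+CT^{4-K}.\tag{2.4}$$

Integrate $g(x)\psi(x)e^{-iTx}$ term by term and insert (2.1), writing the real part as half the sum of an expression and its conjugate. The remainders contribute $O(\sum_{j\ge J}j\xi_j^{-K})=O(T^{4-K})$. After $K$ integrations by parts the same bound holds for the conjugate terms, which have frequency $-\xi_j-T$. It also holds for the terms with $j>4J$, where $\xi_j-T\ge\xi_j/2$.

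In the terms which remain put $u=\xi_j-T\ge0$. For $k\ge1$ use
$$\xi_j^{-k}=\sum_{l=0}^{K-1}\binom{-k}{l}T^{-k-l}u^l+O((u/T)^K).$$
Multiplication of a transform by $u$ corresponds to applying $iD$ to the test function. In particular $u^K$ times the transform of $p_k\psi$ is bounded. Hence
$$\int g\psi e^{-iTx}dx=\tfrac12p_0\,\Lambda(\psi-T^{-1}\mathcal D\psi)+O(T^{4-K}),\tag{2.5}$$
where
$$\mathcal D\psi=-p_0^{-1}\sum_{k=1}^{K-1}\sum_{l=0}^{K-1}\binom{-k}{l}T^{1-k-l}(iD)^l(p_k\psi).$$
The operator $\mathcal D$ takes bounded families to bounded families, uniformly in $T\ge1$. Apply (2.5) with $\sum_{l<K}(T^{-1}\mathcal D)^l\psi$ in place of $\psi$. The left side is $O(\|g\|)$, and the argument of $\Lambda$ becomes $\psi-T^{-K}\mathcal D^K\psi$. Since $\Lambda=O(T^2)$ on bounded families, (2.4) follows.

Now fix a small $\delta>0$. Take a test function $\psi_0$ supported in $(-\delta,\delta)$, with $\tilde\psi_0\ge0$ and $\tilde\psi_0(0)=1$. For $t\in[a+\delta,b-\delta]$ we have
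$$\Lambda(\psi_0(\cdot-t))=a_JT^{-1/2}F(t),\qquad F(t)=\sum_{j=J}^{4J}\frac{d_j\xi_j^{-1/2}}{a_JT^{-1/2}}\,\tilde\psi_0(\xi_j-T)\,e^{i(\xi_j-T)t}.$$
For large $J$, (2.3) shows that the fractions lie in $[0,C]$. The constant term of $F$ is $1$. The frequencies are at least $c/T$ apart and $\tilde\psi_0$ decreases rapidly, so that $F(0)\le CT$.

Apply Lemma 1 on $[a+\delta,b-\delta]$, and then (2.3) and (2.4). This gives
$$\|g\|\ge cT^{-\nu-2(a+\delta)/(b-a-2\delta)}-CT^{4-K}.$$
Taking $\delta$ small and $K$ large, we get $\|g\|\ge T^{-s-\varepsilon}$ for all $J\ge J_\varepsilon$, say. Let $m_0=J_1$. The finitely many $J$ with $m_0\le J<J_\varepsilon$ are covered by the bound for $\varepsilon=1$, with a suitable $c_\varepsilon$. ∎

We return to the theorem. Enlarge $m_0$ so that $|a_j|\le1$ for $j\ge m_0$. By (2.2) and Chebyshev's inequality, the event
$$|\hat a_j-a_j|\le j+1\quad\text{for all }j$$
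has probability $1-O(n^{-1})$, and we work on this event. Assume $\varepsilon<1$, and choose $m$ so that $U=\xi_m\sim n^{(1-\varepsilon)/(2s+1)}$. Since $U/n\sim n^{-\gamma-\varepsilon/(2s+1)}$, it suffices to prove that with probability tending to one,
$$I_n(S)\ge cU/n\quad\text{for all finite }S\supset\{0,\dots,m_0\}.\tag{2.6}$$
Let $J$ be the least index not in $S$.

*Case (i): $J\le m$.* Put $d_j=a_j$ for $j\notin S$. For $j\in S$ put $d_j=0$ if $j\le4m$, and $d_j=a_j-\hat a_j$ otherwise. Lemma 2 applies to this sequence, and gives
$$\|f-\hat f_S\|\ge c_\varepsilon U^{-s-\varepsilon}-\Big\{\sum_{j\le4m}(\hat a_j-a_j)^2\Big\}^{1/2}.$$
The last term does not involve $S$, and is $O_p((U/n)^{1/2})$ by (2.2). Since $s>2$, we have $U^{-s-\varepsilon}\ge c(U/n)^{1/2}n^{\varepsilon/2-\varepsilon/5}$. This proves (2.6) for these sets.

*Case (ii): $J>m$.* Choose a real test function $\chi$ on $(a,b)$ with $|\chi|\le1$ and $\int\chi^2f>0$. With $\lambda=2\pi/(b-a)$, put
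$$\psi_l(x)=\chi(x)\cos(l\lambda x),\qquad 1\le l\le N=\lfloor U/(2\lambda)\rfloor .$$
By (2.1) and integration by parts, $\int\varphi_j\psi_l=O(\xi_j^{-K})$ uniformly in $j>m$ and $l\le N$. In particular the expansion of $\psi_l$ converges locally uniformly on $(0,\infty)$, and its sum is $\psi_l$. Therefore
$$\int(\hat f_S-f)\psi_l=Z_l-\sum_{j\notin S}\hat a_j\int\varphi_j\psi_l=Z_l+O(U^{4-K}),$$
where $Z_l=n^{-1}\sum_i\psi_l(X_i)-\mathrm E\psi_l(X_1)$. Let $Z=(Z_1,\dots,Z_N)$. The cosines are orthogonal on $(a,b)$, so Bessel's inequality gives
$$|Z|\le C\|\hat f_S-f\|+O(U^{5-K}).\tag{2.7}$$

Let $V$ be the covariance matrix of $(\psi_l(X_1))_{l\le N}$. Its eigenvalues are bounded, because $f$ is bounded and the cosines are orthogonal. By the Riemann–Lebesgue lemma, $\mathrm{tr}\,V\sim\frac12N\int\chi^2f$. Hence $\mathrm E|Z|^2\asymp N/n$, while
$$\mathrm{var}(|Z|^2)\le16N^2n^{-3}+2n^{-2}\,\mathrm{tr}(V^2)=o(N^2/n^2).$$
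Thus $|Z|^2\ge cU/n$ with probability tending to one. Taking $K$ large in (2.7) we obtain (2.6), and Theorem 1 is proved. ∎

**PROOF OF THEOREM 2.** We begin by showing that the exponent in Lemma 1 is sharp, even when all the coefficients equal one.

**LEMMA 3.** *If $0<\eta<2a/(b-a)$, there are an integer $p\ge2$ and numbers $\lambda_0,\dots,\lambda_{p-1}\ge0$, not necessarily distinct, such that*
$$\max_{a\le x\le b}\Big|\sum_{d=0}^{p-1}e^{i\lambda_dx}\Big|\le p^{-\eta}.$$

PROOF. We use the following theorem of De Angelis [7], in the form of [2, Theorem A]. Suppose that a real polynomial $G(z)=G_0+\dots+G_\ell z^\ell$ has $G_0,G_1,G_{\ell-1},G_\ell>0$, and that
$$|G(z)|<G(|z|)\quad\text{for all complex }z\notin[0,\infty).\tag{2.8}$$
Then all coefficients of $G^k$ are positive for every sufficiently large $k$.

*Step 1: positive coefficients.* Let $\mathcal A$ be the arc $\{e^{2\pi ix/(a+b)}:a\le x\le b\}$. Choose $0<\vartheta<2\pi a/(a+b)$ and $\eta_1$ so that
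$$\eta<\eta_1<\kappa_1=\vartheta/(\pi-\vartheta).$$
Consider the function on the unit circle which equals $1$ for $|\theta|<\vartheta$ and $-\kappa_1$ elsewhere. It has mean zero. Its Poisson integral is therefore $\mathrm{Re}\,\Phi$, where $\Phi$ is analytic in the unit disc, has real coefficients, and satisfies $\Phi(0)=0$ and $\Phi'(0)=2\pi^{-1}(1+\kappa_1)\sin\vartheta>0$. Differentiation of the Poisson integral gives
$$-\frac{\partial}{\partial\theta}\mathrm{Re}\,\Phi(\rho e^{i\theta})=\frac{2(1+\kappa_1)\,\rho(1-\rho^2)\sin\vartheta\,\sin\theta}{\pi\,|1-\rho e^{i(\theta-\vartheta)}|^2\,|1-\rho e^{i(\theta+\vartheta)}|^2}.\tag{2.9}$$

As $\sigma\uparrow1$ we have $\Phi(\sigma)\to1$, and $\mathrm{Re}\,\Phi(\sigma z)\to-\kappa_1$ uniformly on $\mathcal A$. We may thus fix $\sigma<1$, and then a large $N$, so that $g(z)=\exp\{N\Phi(\sigma z)\}$ satisfies
$$g(0)=1,\qquad g'(0)>0,\qquad g(1)>1,\qquad 2\max_{\mathcal A}|g|<[2g(1)]^{-\eta_1}.\tag{2.10}$$
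Fix $\rho_1\in(1,1/\sigma)$. Integrating (2.9), we find that for $0\le\rho\le\rho_1$ and all $\theta$,
$$g(\rho)>0,\qquad g(\rho)^2-|g(\rho e^{i\theta})|^2\ge c\rho(1-\cos\theta).\tag{2.11}$$

If $g=\sum g_lz^l$, the difference in (2.11) equals
$$\sum_{k,l}g_kg_l\rho^{k+l}[1-\cos(k-l)\theta].$$
The term with $k=l=0$ vanishes, and $1-\cos(k-l)\theta\le(1+k^2)(1+l^2)(1-\cos\theta)$. Hence for any $\rho_*\in(0,\rho_1]$, (2.11) persists on $[0,\rho_*]$, with a smaller $c$, under real perturbations of $g$ which are small in the norm $\sum(1+l^2)|g_l|\rho_*^l$. In particular we may replace $g$ by a Taylor polynomial of high degree and retain (2.10) and (2.11).

Now put $G(z)=g(z)+z^\ell g(1/z)$, with $\ell$ large. Its first two and last two coefficients are positive. We check (2.8) in three regions.

- For $1/\rho_1\le|z|\le1$ it follows from (2.11), applied at $z$ and at $1/z$.
- For $|z|\le1/\rho_1$ it follows from the perturbation remark with $\rho_*=1/\rho_1$, since the norm of $z^\ell g(1/z)$ tends to zero as $\ell\to\infty$.
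- For $|z|>1$ it follows from $G(z)=z^\ell G(1/z)$.

So all large powers of $G$ have positive coefficients. Moreover, by (2.10),
$$G(0)=1,\qquad M=G(1)>2,\qquad\max_{\mathcal A}|G|\le M^{-\eta_1}.$$

*Step 2: integer coefficients.* Let $w=\exp\{2\pi ix/[N_1(a+b)]\}$, where the integer $N_1$ is so large that $0<|1-w|\le M^{-\eta_1}$ for $x\in[a,b]$. Then choose $N_2$ so that $|1+w+\dots+w^{N_2-1}|/N_2\le\frac12M^{-\eta_1}$ for these $x$. For large $k$ define
$$R(w)=G(w^{N_1})^k,\qquad B(w)=[(1+w+\dots+w^{N_2-1})/N_2]^k,$$
and let $d=\max(\deg R,\,k+\deg B)=O(k)$. Both polynomials have nonnegative coefficients, and $R(0)=B(1)=1$.

Start from the Laurent polynomial
$$P(w)=2^{k+1}B(w)\sum_{|l|\le2d}w^l .$$
Its exponents lie in $[-2d,3d]$. Its coefficients are nonnegative, and those with exponents in $[-d,d]$ equal $2^{k+1}$. We modify it in three stages. At each step $u$ denotes a suitably chosen number in $[0,1)$.

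(a) For $l=-2d,\dots,-d-1$ in turn, add $uw^lR(w)$ so as to make the coefficient of $w^l$ an integer. For $l=3d,3d-1,\dots,d+1$ in turn, do the same by adding $uw^lR(1/w)$. No step disturbs an earlier one. The coefficients outside $[-d,d]$ are now nonnegative integers, and those inside are at least $2^{k+1}$. Write the inside part as $w^{-d}V(w)$, where $\deg V\le2d$.

(b) For $l=0,\dots,k-1$ in turn, add $u(1-w)^lB(w)$ to $V$ so as to make its $l$th Taylor coefficient at $w=1$ an integer. This does not change the Taylor coefficients of lower order.

(c) For $l=2d,2d-1,\dots,k$ in turn, add $uw^{l-k}(w-1)^k$ to $V$ so as to make the coefficient of $w^l$ an integer. This does not change the Taylor coefficients fixed in (b).

Now $V$ is the sum of a polynomial with integer coefficients and a polynomial of degree less than $k$. The latter has integer Taylor coefficients at $1$, and so it too has integer coefficients. Each of the stages (b) and (c) changes a coefficient of $V$ by at most $2^k$. Consequently the final $P$ has nonnegative integer coefficients.

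Let $p=P(1)$. Adding the contributions of the initial polynomial and of the $O(k)$ modifications, we obtain
$$2\le p\le CkM^k,\qquad |P(w)|\le CkM^{-\eta_1k}\quad(a\le x\le b).$$
Since $\eta<\eta_1$, we have $|P(w)|\le p^{-\eta}$ for large $k$. The required sum is $w^{2d}P(w)$, each frequency being repeated as many times as its coefficient indicates. ∎

Near $j=J$ the frequencies $\xi_j$ are about $2/\xi_J$ apart. This leaves room to imitate a high power of the sum in Lemma 3 using distinct indices.

**LEMMA 4.** *Let $0<\eta<\kappa$. For large $J$ there are sets $S(J)$, depending only on $J,a,b$ and $\eta$, which contain every $j<J$ and no $j>J+CJ^{1/2}\log J$, and have the following property. Whenever (2.1) and (2.3) hold with $\nu>1$,*
$$\Big\|\sum_{j\notin S(J)}a_j\varphi_j\Big\|=O(\xi_J^{-\nu-\eta}).$$

PROOF. Choose $\delta>0$ so small that Lemma 3 applies, with this $\eta$, to $[a-\delta,b+\delta]$. Let $p$ and $\lambda_d$ be the numbers which it provides. Write $T=\xi_J$, and let $q=p^k$ be the largest power of $p$ not exceeding $T/(b+\delta)$.

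For $0\le l<k$ and $0\le d<p$, let $y_{l,d}$ be the least integer satisfying
$$y_{l,d}\ge\lambda_dT/2,\qquad y_{l,d}\equiv dp^l\pmod{p^{l+1}} .$$
Let $Q$ consist of the sums $\sum_{l<k}y_{l,d_l}$ over all strings of digits $(d_0,\dots,d_{k-1})$. If two strings first differ in place $l$, their sums are incongruent modulo $p^{l+1}$. Thus $Q$ is a complete system of residues modulo $q$. Also $\max Q=O(T\log T)$.

The set $Y=Q+\{0,q,2q,\dots\}$ is therefore a disjoint union of progressions, and contains every integer exceeding $\max Q$. Define $S(J)$ to be the complement of $J+Y$ in the nonnegative integers.

Let $\theta=2\tau/T$ with $\tau\in[a-\delta,b+\delta]$. Then $|y_{l,d}\theta-\lambda_d\tau|\le2p^{l+1-k}$, and so
$$\Big|\sum_{y\in Q}e^{iy\theta}\Big|=\prod_{l<k}\Big|\sum_{d<p}e^{iy_{l,d}\theta}\Big|\le\prod_{l<k}(p^{-\eta}+2p^{l+2-k})\le Cq^{-\eta}.$$
Furthermore $c\le q\theta\le2$, so that $|1-e^{iq\theta}|$ is bounded away from zero. Let $Y_0$ consist of the first $\lceil T\rceil$ members of each progression. Summing a geometric series gives
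$$\sum_{y\in Y_0}e^{2iy\tau/T}=O(T^{-\eta}),\qquad a-\delta\le\tau\le b+\delta.\tag{2.12}$$

By (2.1) and (2.3), apart from an error $O(\xi_j^{-K})$, the product $a_j\varphi_j(x)$ is the real part of a finite combination of the quantities $\xi_j^{-\mu}e^{i\xi_jx}$, $\mu\ge\nu$. The coefficients are bounded functions of $x\in[a,b]$. It is therefore enough to prove that, uniformly on $[a,b]$,
$$\sum_{y\in Y}v(J+y)=O(T^{-\mu-\eta}),\qquad\text{where } v(t)=(2t^{1/2})^{-\mu}\exp(2ixt^{1/2}).$$
Let $\zeta$ be an infinitely differentiable function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and vanishing outside $[-2,2]$. For large $J$ the sum equals $\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_{j\ge J}[1-\zeta(T^{-3/2}(j-J))]\,v(j),\qquad \Sigma_2=\sum_{y\in Y_0}\zeta(T^{-3/2}y)\,v(J+y).$$

As a function of a real variable $t\ge J$, the summand of $\Sigma_1$ vanishes near $J$, and its $K$th derivative is $O(t^{-(\mu+K)/2})$. By the Euler–Maclaurin formula, $\Sigma_1$ differs by $O(T^{2-K})$ from the corresponding integral, which is
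$$\frac12\int_T^\infty\Big[1-\zeta\Big(\frac{\xi^2-T^2}{4T^{3/2}}\Big)\Big]\xi^{1-\mu}e^{i\xi x}d\xi .$$
The amplitude here vanishes near $T$ and tends to zero at infinity, together with its derivatives. Its $K$th derivative has $L^1$ norm $O(T^{1-K/2})$. Since $x\ge a>0$, integration by parts shows that $\Sigma_1$ decreases faster than every power of $T$.

In $\Sigma_2$ put $y=T^{3/2}t$. The function
$$2(J+y)^{1/2}-T-2y/T=T\{(1+4tT^{-1/2})^{1/2}-1-2tT^{-1/2}\}$$
and each of its derivatives in $t$ are bounded on $|t|\le2$, uniformly in large $T$. Hence
$$\zeta(t)v(J+y)=T^{-\mu}e^{iTx}e^{2ixy/T}W(t),$$
where $W$ is supported in $[-2,2]$ and each of its derivatives is bounded uniformly in $T$ and $x$. Write $W(t)=\int W^*(u)e^{iut}du$. Then $W^*$ decreases rapidly, uniformly in $T$ and $x$, and
$$\Sigma_2=T^{-\mu}e^{iTx}\int W^*(u)\sum_{y\in Y_0}\exp\{2iy(x+\tfrac12uT^{-1/2})/T\}\,du .$$
For $|u|\le2\delta T^{1/2}$ the inner sum is $O(T^{-\eta})$, by (2.12). For other $u$ it is $O(T^2)$, and the decay of $W^*$ makes their contribution negligible. Thus $\Sigma_2=O(T^{-\mu-\eta})$. ∎

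Lemma 4, Parseval's equality and (2.2) give
$$\mathrm E\,I_n(S(J))=O(n^{-1}\xi_J+\xi_J^{-2\nu-2\eta}).$$
Theorem 2 follows on taking $\xi_J\asymp n^{1/(2\nu+2\eta+1)}$, with $\eta$ close to $\kappa$. ∎

The treatment of $\Sigma_1$ also justifies two comparisons made in Section 1. Without the factor $1-\zeta$, the same calculation gives
$$\sum_{j\ge J}v(j)=\frac{i}{2x}T^{1-\mu}e^{iTx}+O(T^{-\mu}).$$
So ordinary truncation has integrated squared bias of exact order $T^{2-2\nu}$ on $(a,b)$. Balancing this against $T/n$ gives the exponent $(2\nu-2)/(2\nu-1)$ in the table. If instead the terms with $j\ge J$ receive the weights $\zeta(T^{-3/2}(j-J))$, the bias decreases faster than every power of $T$, and the rate $O(n^{-1+\varepsilon})$ results.

**PROOF OF THEOREM 3.** Put $u_l=(D-x)^lf$ for $0\le l\le3$. We first show that $u_3\in L^2(0,\infty)$. Each $u_l$ has at most polynomial growth, and so
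$$u_l(x)=-\int_x^\infty e^{(x^2-t^2)/2}u_{l+1}(t)\,dt,\qquad l=0,1,2 .$$
As $x\to\infty$ this gives successively $u_2=O(x^{-5/2})$, $u_1=O(x^{-7/2})$ and $u_0=O(x^{-9/2})$. The identity
$$f'''=u_3+3xu_2+3(x^2+1)u_1+(x^3+3x)u_0$$
now shows that $u_3$ is bounded. It is also integrable, and hence square integrable.

Let $f_1=f+f'(0+)e^{-x}$. Then $f_1'(0+)=0$ and $(D-x)^3f_1\in L^2(0,\infty)$. From $(D+x)h_{m+1}=(2m+2)^{1/2}h_m$ we have
$$(2m+2)^{1/2}\int_0^\infty uh_m=-u(0+)h_{m+1}(0)-\int_0^\infty h_{m+1}\,(D-x)u .$$
Apply this three times, starting with $u=f_1$ and $m=2j$. The first and third boundary terms vanish by parity, and the second because $f_1'(0+)=0$. Bessel's inequality for the odd system therefore gives
$$\sum_{j\ge J}\Big(\int_0^\infty f_1\varphi_j\Big)^2\le CJ^{-3}\sum_{j\ge J}\Big(\int_0^\infty h_{2j+3}\,(D-x)^3f_1\Big)^2=O(J^{-3}).\tag{2.13}$$

The density $e^{-x}$ is smooth, with $\nu=3$. For each $k\ge2$, apply Lemma 4 to it on $(1/k,k)$, with any admissible $\eta>0$. For all $J\ge J_k$, say, we obtain a set which contains every $j<J$ and no $j>2J$, and for which the bias of $e^{-x}$ has norm at most $J^{-3/2}$ in $L^2(1/k,k)$. Let $k=k(J)\to\infty$ so slowly that $J\ge J_{k(J)}$ for large $J$, and call the resulting set $S^*(J)$. It does not depend on $f$, $a$ or $b$.

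The bias is linear in $f=f_1-f'(0+)e^{-x}$. Hence (2.2) and (2.13) give, on every fixed interval $(a,b)$,
$$\mathrm E\,I_n(S^*(J))=O(n^{-1}J^{1/2}+J^{-3}).$$
For large $l$ the sets $S^*(4^l)$ increase and exhaust the indices, so they are initial segments of one rearrangement. Choosing $4^l\asymp n^{2/7}$ completes the proof. ∎

## 3. Selection from a Laguerre polynomial expansion

For $\alpha>-1$, let
$$l_j(x)=[j!/\Gamma(j+\alpha+1)]^{1/2}L_j^{(\alpha)}(x)\,x^{\alpha/2}e^{-x/2},\qquad j\ge0,$$
be the orthonormal Laguerre functions. Define $a_j$, $\hat a_j$, $\hat f_S$ and $I_n(S)$ as before, with $l_j$ in place of $\varphi_j$. Hall [12] showed that for $\alpha\ne0$ the error over the whole half line may be of order $n^{-2/3}$, even for an exponential density. For the partial error we have the following result.

**THEOREM 4.** *Suppose that $\alpha>-1$, $\alpha\neq0$, and that $f$ is smooth with $f(0)>0$ and $\int_a^bf>0$. Then the conclusions of Theorems 1 and 2 hold for the Laguerre series, with*
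$$\gamma=\frac{5\sqrt b-\sqrt a}{6\sqrt b-2\sqrt a}.$$
*Here $m_0$ may depend also on $\alpha$, and the sets $S_n$ depend only on $n,a,b$ and $\varepsilon$.*

The case $\alpha=0$ must be excluded, since the expansion of $\frac12e^{-x/2}$ then has only one term.

**PROOF OF THEOREM 4.** The coefficients are described by

**LEMMA 5.** *Under the conditions of Theorem 4, the expansion (2.3) holds with $\nu=5/2$.*

PROOF. The generating function of the Laguerre polynomials gives, for $\sigma>0$,
$$\int_0^\infty x^{\sigma-1}e^{-x}L_j^{(\alpha)}(x)\,dx=\Gamma(\sigma)\,(\alpha+1-\sigma)_j/j!,$$
where $(c)_j=c(c+1)\cdots(c+j-1)$. Hence the $j$th coefficient of $x^ke^{-x/2}$ is
$$[j!/\Gamma(j+\alpha+1)]^{1/2}\,\Gamma(\tfrac12\alpha+k+1)\,(\tfrac12\alpha-k)_j/j! .$$
By Stirling's series this has a complete expansion in powers of $j^{-1}$, and it is $O(j^{-k-1})$. For $k=0$ it is asymptotic to $\alpha/(2j)$.

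Subtract from $f$ a combination of these functions with $k<K$, so that the remainder vanishes to order $K$ at the origin. The operator
$$\mathcal Lu=-(xu')'+\Big(\frac x4+\frac{\alpha^2}{4x}\Big)u$$
satisfies $\mathcal Ll_j=[j+\frac12(\alpha+1)]l_j$. It lowers the order of vanishing at the origin by at most one. The boundary term $x(u'l_j-ul_j')$ tends to zero at both ends when $u$ is smooth and $u(0)=0$. We may therefore transfer $\mathcal L$ from $l_j$ to the remainder $K$ times, and the coefficients of the remainder are $O(j^{-K})$.

Thus $a_j$ has a complete expansion in powers of $j^{-1}=4\xi_j^{-2}$, with leading term $2\alpha f(0)\xi_j^{-2}$. ∎

The map $u(x)\mapsto(2t)^{1/2}u(t^2)$ is unitary on $L^2(0,\infty)$, and takes $L^2(a,b)$ isometrically onto $L^2(\sqrt a,\sqrt b)$. The images $\varphi_j(t)=(2t)^{1/2}l_j(t^2)$ satisfy (2.1), again by [17, Theorem 8.22.2]. Lemma 4 of [12] gives $\int fl_j^2=O(j^{-1/2})$ for smooth $f$, and hence (2.2). Lemma 5 gives (2.3). So our Lemmas 2 and 4 apply on $(\sqrt a,\sqrt b)$, with
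$$s=\frac52+\frac{2\sqrt a}{\sqrt b-\sqrt a}.$$
The proof of Theorem 2, and Case (i) in the proof of Theorem 1, need no change.

In Case (ii), choose $\chi$ on $(\sqrt a,\sqrt b)$ with $\int\chi(t)^2f(t^2)dt>0$, and define $\psi_l$ for this interval. Since $l_j(x)=(4x)^{-1/4}\varphi_j(x^{1/2})$, the variables $\psi_l(X_i)$ are replaced by $(4X_i)^{-1/4}\psi_l(X_i^{1/2})$. These are uniformly bounded, their means tend to zero as $l\to\infty$, and their product moments are
$$\int\psi_l(t)\psi_{l'}(t)f(t^2)\,dt .$$
Their covariance matrix therefore again has bounded eigenvalues and trace of exact order $N$, and (2.6) follows as before. Finally, $2s/(2s+1)$ is the exponent in the statement. ∎
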